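# Political districting to improve the inverse Polsby-Popper score: a short NP-completeness proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A political district with area $A$ and perimeter $P$ has inverse Polsby-Popper score $P^2/(4\pi A)$. Belotti, Buchanan, and Ezazipour showed that it is NP-complete to decide whether a districting plan's average score can be lowered within its $h$-hop neighborhood, even with two districts, one hop, and no contiguity or population balance constraints. Their reduction holds the districts in place with immovable geographic units and very long, jagged borders. In this paper, we give a shorter proof that needs neither. Our map consists of two squares with thin strips laid across their common side. A single formula scores the plans that separate the two large units, and a one-line bound rules out all other plans. The same argument covers every $h\ge 1$, with or without the constraints.

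## 1. Introduction

The compactness of a political district is often judged by comparing its area $A$ to its perimeter $P$, as proposed by Polsby and Popper (1991). For optimization, a convenient form of their measure is

$$\text{(inverse Polsby-Popper score)}\qquad \frac{P^2}{4\pi A}.$$

Smaller values are better, and a districting plan is scored by the average over its districts.

Belotti et al. (2025) improve this average with a local search procedure called *Cleanup*. In each iteration, all geographic units may move at once, each to any district within $h$ hops of it. Their Theorem 1 says that deciding whether an improving move exists is NP-complete. This is so even for $h=1$ and two districts, with contiguity and population balance dropped. Thus, the objective alone makes the problem hard.

### 1.1. Our Contributions

We give a simpler proof of this theorem. As in the original, numbers are encoded by rectangles that straddle the line between two districts. A rectangle adds the same perimeter whichever district receives it, so the best assignment is the one that best balances the areas.

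This reasoning requires the land on the two sides of the line to stay in different districts. Much of the original construction and most of its estimates serve to enforce this. Our observation is that *no gadget is needed if the rectangles are thin*. When both sides join one district, the other district consists of thin rectangles alone, and its score is poor for that reason.

We can therefore do without the immovable units, the jagged borders, their big-$M$ length, and the analysis of which moves the neighborhood forbids. Taking the two sides to be squares reduces the remaining estimates to the comparison $75<80$. Since the proof accounts for all two-district plans, it applies to every $h\ge1$ at once.

### 1.2. Outline

Section 2 reviews earlier reductions and fixes notation. Section 3 proves the theorem, and Section 4 concludes.

## 2. Background and Literature Review

### 2.1. Hardness of Compactness Objectives

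The closest work is the proof of Belotti et al. (2025). They first append two numbers to an equal-split instance of subset sum, so that a known subset (the "gift") misses the target by one. Each number becomes a rectangle on the center line of the state. Four more units surround these rectangles. The outer two cannot move when $h=1$. The inner two are tied to them by jagged borders of length

$$M=\sqrt{128nt(n+t)^2},$$

where $n$ is the number of rectangles and $t$ is the target. An upper bound on the initial score and a lower bound involving $M$ show that an improving plan cannot cut these borders. A convexity argument finishes the proof.

We borrow two ideas from them: the centered rectangles, and an initial plan that is off by one. The two numbers that we append come from Karp's (1972) reduction of knapsack to partition, which specializes to their padding when the target is half the total.

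Related ratio objectives are also hard. Park and Phillips (1993) show that minimum quotient cut is weakly NP-hard in planar graphs. Haunert et al. (2026) show the same for maximizing the Polsby-Popper score of a single region, and for maximizing the smallest score among $k\ge2$ districts. Their reduction also places rectangles across a side of a square. These results concern other objectives and involve no initial plan, and we do not use them.

### 2.2. Terminology and Notation

A state is given as a graph $G=(V,E)$ with a vertex for each geographic unit and an edge for each pair of units that share a border. The input lists the units' positive areas, their populations, and the lengths of their borders with each other and with the state's exterior. All are rational numbers written in binary.

Let $[k]=\{1,\dots,k\}$. A *plan* is a partition of $V$ into $k$ nonempty districts, written as a map $d:V\to[k]$. It is *contiguous* if each district induces a connected subgraph. It is *population-balanced* if each district's population lies between given bounds $L$ and $U$. When either constraint is imposed, both the initial plan and the plan sought must satisfy it.

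If district $j$ has total area $A_j$ and total perimeter $P_j$, we write

$$F(d)=\sum_{j=1}^k \frac{P_j^2}{A_j}.$$

The average inverse Polsby-Popper score is $F(d)/(4\pi k)$, so we may compare plans by $F$.

The only outside result that we use is the NP-completeness of *subset sum* (Karp 1972; Garey and Johnson 1979, problem SP13): given positive integers $c_1,\dots,c_q$ and $t$ in binary, is there a set $I\subseteq[q]$ with $\sum_{i\in I}c_i=t$?

## 3. Complexity of Improving a Plan

We first recall the neighborhood of Belotti et al. (2025).

**Definition 1 ($h$-hop neighborhood).** A plan $d'$ lies in the $h$-hop neighborhood of a plan $d$ if each unit $u$ has $d'(u)=d(v)$ for some unit $v$ at distance at most $h$ from $u$ in $G$.

**Theorem 1 (cf. Belotti et al. 2025, Theorem 1).** *Deciding whether the $h$-hop neighborhood of a given plan contains a plan with strictly smaller average inverse Polsby-Popper score is NP-complete. This holds even for $k=2$ and any fixed $h\ge1$, whether both, one, or neither of contiguity and population balance is imposed.*

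*Proof.* The problem is in NP. Given a proposed plan, we can check the neighborhood condition and any constraints, and compute the rational number $F$ exactly, in polynomial time.

For hardness, take a subset sum instance with total $s=c_1+\dots+c_q$. We may assume $t\le s$. Append $c_{q+1}=t+1$ and $c_{q+2}=s-t+1$, giving $n=q+2$ positive integers with total $T=2s+2$. For $S\subseteq[n]$, define the integer

$$\Delta(S)=\sum_{i\in S}c_i-\frac T2 .$$

Then $\Delta([q])=-1$. Moreover, some $S$ has $\Delta(S)=0$ if and only if the subset sum instance has a solution. Indeed, the new numbers total more than $T/2$, so an even split must separate them. The side with $c_{q+2}$ then totals $T/2=s+1$ exactly when its old numbers sum to $t$.

The state is $[-T,T]\times[0,T]$, viewed as two $T\times T$ squares side by side; see Figure 1. For $i\in[n]$, *strip* $i$ is the rectangle of width $2c_i$ and height $1/10$ centered at $(0,i-\tfrac12)$. No two strips touch, and they lie in the state's interior because $c_i<T$ and $n\le T$. The geographic units are the $n$ strips and the remainders of the two squares, which we call the left and right *banks*. This map can be computed in polynomial time.

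```
+---------------+---------------+
|               |               |
|        [======n======]        |
|  left         :        right  |
|  bank     [===2===]    bank   |
|               |               |
|          [====1====]          |
|               |               |
+---------------+---------------+
-T              0               T
```

**Figure 1** Two squares and $n$ thin strips (not to scale).

Let $d_S$ be the plan whose first district consists of the left bank and the strips in $S$. The initial plan is $d_{[q]}$. Each strip borders both banks, so every $d_S$ lies in the initial plan's $h$-hop neighborhood. Now consider an arbitrary two-district plan.

*Case 1: The banks are in different districts.* Up to the numbering of districts, the plan is some $d_S$. Each district is a $T\times T$ square with a tab for each strip that it contains and a notch for each strip that it does not. The tab for strip $i$ adds area $c_i/10$, and the notch removes the same area. Either one adds $2c_i$ to the perimeter. So both perimeters equal $4T+2T=6T$, the areas are $T^2\pm\Delta(S)/5$, and

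$$F(d_S)=\frac{36T^2}{T^2+\Delta(S)/5}+\frac{36T^2}{T^2-\Delta(S)/5}=\frac{72}{1-\Delta(S)^2/(25T^4)}. \tag{1}$$

This strictly increases with the integer $|\Delta(S)|\le T/2$, which equals one for the initial plan. Hence $d_S$ is an improvement exactly when $\Delta(S)=0$. Also, the initial plan has $F\le 72/(1-1/25)=75$.

*Case 2: The banks are in the same district.* The other district consists of strips alone, of total width $w\ge2$. Its area is $w/10$ and its perimeter exceeds $2w$, so

$$F>\frac{(2w)^2}{w/10}=40w\ge80>75, \tag{2}$$

and the plan is not an improvement.

Thus, the neighborhood contains a better plan if and only if some $S$ has $\Delta(S)=0$, that is, if and only if the subset sum instance has a solution.

Last, give each bank population one and each strip population zero, and set $L=U=1$. Every $d_S$ is contiguous and population-balanced, so imposing either or both constraints leaves the answer unchanged. $\square$

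**Example.** Let $(c_1,c_2)=(1,2)$ and $t=1$. The padded list is $(1,2,2,3)$, so $T=8$. The initial districts have perimeter $48$ and areas $63.8$ and $64.2$, giving $F\approx72.0007$. The set $S=\{1,4\}$ makes both areas $64$ and gives $F=72$. A district consisting of strip 1 alone would already contribute $4.2^2/0.2=88.2$ to $F$. $\square$

We remark that our map has $O(n)$ axis-parallel sides, with integer coordinates after scaling by 20. So the hardness also holds when the input must list the units as polygons. The original reduction specifies its jagged borders by their lengths, which suffices for graph input. Drawing one inside its $2t\times 2n$ state would take at least $M/(2n+2t)=\sqrt{32nt}$ segments, which is exponential in the bit length of $t$.

## 4. Conclusion and Future Work

The NP-completeness theorem of Belotti et al. (2025) follows from formula (1) and bound (2), applied to two squares and some thin strips. Because the two cases cover all plans, the proof also shows that it is coNP-complete to decide whether a given two-district plan globally minimizes the average inverse Polsby-Popper score.

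Like the original, our reduction uses numbers written in binary and does not establish strong NP-hardness. It also does not address the straight average of the Polsby-Popper scores $4\pi A/P^2$, on which all plans $d_S$ tie. It would be interesting to find an equally short reduction for that objective.
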